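# On Representing Anti-Symmetric Functions in the Plane by $\sqrt{2n}$ Determinants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks for fermions write an anti-symmetric function of $n$ particles in $\mathbb R^d$ as a sum of generalized Slater determinants. Hutter showed that one determinant with real orbitals suffices, but for $d>1$ his orbitals are discontinuous and networks approximate the target only in $L^p$. For continuous real orbitals the best published bound is $dn+1$ determinants. We prove that in the plane $\lceil\sqrt{2n}\rceil$ of them represent every continuous anti-symmetric function exactly, so a FermiNet with that many determinants is universal in the uniform norm. We also prove that $(\frac12-o(1))\log_2^2n$ determinants are necessary, and that one suffices if and only if $n\le3$. Square-root bounds also hold for periodic boundary conditions and, in every dimension, for targets given by one complex determinant.

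**Contents.** 1 Introduction · 2 Related Work · 3 Frames and Determinants · 4 Two-Dimensional AntiSymmetry · 5 Lower Bounds · 6 $d$-Dimensional AntiSymmetry · 7 AntiSymmetric Networks · 8 Discussion · A List of Notation

## 1 Introduction

**Generalized Slater determinants.** Let $X=(x_1,\dots,x_n)$ list $n\ge2$ particles in $\mathbb R^d$. A permutation $\pi\in S_n$ with sign $\sigma(\pi)$ reorders it to $\pi X$. Let $P_\pi$ be the matrix that reorders rows in the same way. A function is *anti-symmetric* (AS) if $\psi(\pi X)=\sigma(\pi)\psi(X)$. An $n\times n$ matrix function is *equivariant* if
$$\Phi(\pi X)=P_\pi\Phi(X).$$
Equivalently, its entries are orbitals $\varphi_i(x_j|x_{\ne j})$ that are symmetric in $x_{\neq j}$. The AS function $\det\Phi$ is a *generalized Slater determinant* (GSD). We call it continuous if $\Phi$ is. As in [Hut20], targets and orbitals are real unless stated otherwise.

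**Continuity.** Every AS function is one GSD [Hut20, Thm.7], and hence the one-determinant FermiNet is universal [Hut20, Thm.14]. For $d>1$ the construction sorts the particles, its orbitals jump, and universality is obtained only in $L^p$ for $p<\infty$. Continuous representation and uniform approximation were left open. Both can be achieved with $dn+1$ determinants [YLG+24].

**Results.** Let $K(n)$ be the least number of continuous GSDs whose sums give all continuous AS functions on $(\mathbb R^2)^n$. We show
$$\big(\tfrac12-o(1)\big)\log_2^2n\ \le\ K(n)\ \le\ \lceil\sqrt{2n}\,\rceil,\qquad K(n)=1\iff n\le3 .$$
The same bounds hold for uniform approximation by FermiNets. For 100 particles the sufficient number of determinants drops from 201 to 14, and for 1000 particles from 2001 to 45.

**Idea.** In the plane, the complex Vandermonde matrix yields an equivariant unitary matrix $Q(X)$. The real matrix $\operatorname{Re}(e^{i\theta}Q)$ is singular exactly when $-e^{-2i\theta}$ is an eigenvalue of $Q^\top Q$. A $K$-fold eigenvalue at a prescribed place imposes $K(K+1)/2$ conditions, while the space of configurations retracts to dimension $n-1$. So among about $\sqrt{2n}$ nearby phases, one always works.

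**Content.** Section 2 describes earlier work. Section 3 reduces representation to a covering problem and turns complex matrices into real ones. Section 4 proves the upper bounds for the plane and the torus, and Section 5 the lower bounds. Section 6 treats general $d$, and Section 7 the FermiNet. Section 8 lists what remains open.

**Remarks.** The upper and lower bounds for $K(n)$ do not match. For $d\ge3$ our bound applies to a class of targets, and we do not improve the count for arbitrary ones.

## 2 Related Work

**Hutter (2020) [Hut20].** Besides the theorems above, this paper gives a continuous one-determinant representation for $d=1$ and for $n=2$. It also proves universality of the Equivariant MultiLayer Perceptron (EMLP), which computes the orbitals in a simplified version of the FermiNet of [PSMF20].

**Ye&al. (2024) [YLG+24].** Sorting along $dn+1$ generic directions gives an exact representation by $dn+1$ continuous GSDs. The authors ask whether fewer suffice. Our Lemma 1 is their gluing argument, which uses Hutter's $n$-th root, with arbitrary frames in place of sorting permutations.

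**Fu (2026) [Fu26].** Fermi Sets approximate planar AS functions using the complex Vandermonde determinant and its conjugate. See also [BNS26, App.B]. Complex orbitals are essential there. The real part of a determinant need not be a real GSD, and Theorem 9 shows that no bounded number of continuous real GSDs is universal.

**Carleo&Rossi (2026) [CR26].** For $d\le3$, one or two fixed complex determinants times symmetric functions are dense in the Sobolev spaces $H^1$ and $H^2$. These norms allow neighbourhoods of thin sets to be discarded, which the uniform norm does not.

**Topology.** We borrow several classical ideas.

- The Vandermonde matrix trivializes the complexified permutation bundle [CMM78].
- The codimension in Lemma 3 is that of Arnold's strata in the Lagrangian Grassmannian [Arn67].
- Covering unitary matrices by sets that omit one eigenvalue goes back to [Sin75], and for symmetric unitary matrices to [MS08]. Filtering by the multiplicity of one eigenvalue is the idea of [Mil85].
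- Smale [Sma87] bounded the size of covers of planar configuration space from below, using products in the cohomology ring computed by Fuks [Fuk70].

Our contribution is to combine these into bounds on the number of determinants.

## 3 Frames and Determinants

This section proves two general tools. The first builds one GSD from each real frame. The second builds a small number of real frames from one unitary frame.

**Frames.** Let $F_n$ be the set of configurations of $n$ distinct particles. Every AS function vanishes outside $F_n$. A *real (complex) frame* on an $S_n$-invariant set $\Omega\subseteq F_n$ is a continuous equivariant map from $\Omega$ to the invertible real (complex) $n\times n$ matrices.

If $Z$ is a frame, then $Z^*Z$ is invariant under permutations. Hence the *polar part* $Z(Z^*Z)^{-1/2}$ is a frame too. It is unitary, it is real if $Z$ is real, and it is smooth if $Z$ is smooth. Everything in this section applies equally to particles on a flat torus.

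**Lemma 1 (Frames give determinants).** *Let $\psi$ be continuous and AS. If $\{\psi\ne0\}$ is covered by invariant open sets $\Omega_1,\dots,\Omega_K\subseteq F_n$ that carry real frames, then $\psi$ is a sum of $K$ continuous GSDs.*

**Proof.** Let $h_k(X)$ be the distance from $X$ to the complement of $\Omega_k$. It is continuous and symmetric. Put $\psi_k=\psi h_k/\sum_lh_l$ where $\psi\ne0$, and $\psi_k=0$ elsewhere. Since $|\psi_k|\le|\psi|$, each $\psi_k$ is continuous. It is AS, it vanishes outside $\Omega_k$, and $\sum_k\psi_k=\psi$.

Let $O_k$ be the polar part of the frame on $\Omega_k$, so that $\det O_k=\pm1$. On $\{\psi_k\ne0\}$ the function $s_k=\operatorname{sign}(\psi_k\det O_k)$ is symmetric and locally constant. On this set define
$$\Phi_k=|\psi_k|^{1/n}\,O_k\operatorname{diag}(s_k,1,\dots,1),$$
and put $\Phi_k=0$ elsewhere. Then $\Phi_k$ is equivariant and $\det\Phi_k=\psi_k$. It is continuous where $\psi_k\neq0$. Its entries are bounded by $|\psi_k|^{1/n}$, so it is continuous at the other points too. ∎

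**Rotating the phase.** We say that a set of matrices has *dimension at most $D$* if it lies in a countable union of smooth images of manifolds of dimension at most $D$.

**Lemma 2 (Few phases suffice).** *Let $W$ be a unitary frame on an invariant open set $\Omega$, and suppose that $W(\Omega)$ has dimension at most $D$. If $K(K+1)/2>D$, then $\Omega$ is covered by $K$ invariant open sets that carry real frames.*

**Proof.** Let
$$N=\{A\in U(n):\dim\ker\operatorname{Re}A\ge K\}.$$
By Lemma 3 below, the set $\{W(X)^{-1}A:X\in\Omega,\ A\in N\}$ has dimension at most $D+n^2-K(K+1)/2<n^2$. It therefore has measure zero in $U(n)$. Choose a constant $G\in U(n)$ outside it and put $Q=WG$. Then $Q$ is a unitary frame, and
$$\dim\ker\operatorname{Re}Q(X)\le K-1\quad\text{for all }X\in\Omega.\tag{1}$$

The matrix $S=Q^\top Q$ is unitary. It is invariant under permutations because $P_\pi^\top P_\pi=I$. From $\bar QQ^\top=I$ we get $\bar QS=Q$. Hence for real $\theta$,
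$$\operatorname{Re}(e^{i\theta}Q)=\tfrac12\big(e^{i\theta}Q+e^{-i\theta}\bar Q\big)=\tfrac12e^{i\theta}\,\bar Q\,\big(S+e^{-2i\theta}I\big).\tag{2}$$
Being unitary, $S$ is diagonalizable. So (2) at $\theta=0$ and (1) show that $-1$ has algebraic multiplicity at most $K-1$ as an eigenvalue of $S(X)$.

List the angular distances in $[0,\pi]$ from $-1$ to the eigenvalues of $S(X)$, with multiplicity, and append $K$ copies of the number $\pi$. Let $\delta(X)$ be the $K$-th smallest entry. The function $\delta$ is symmetric and positive. It is continuous because the multiset of eigenvalues depends continuously on the matrix. By its definition, at most $K-1$ eigenvalues are at distance less than $\delta(X)$ from $-1$. Set
$$\theta_k(X)=\frac{k-1}{2K}\,\delta(X),\qquad R_k=\operatorname{Re}(e^{i\theta_k}Q),\qquad k=1,\dots,K.\tag{3}$$
Each $R_k$ is real, continuous and equivariant. The $K$ points $-e^{-2i\theta_k(X)}$ are distinct, and all are at distance less than $\delta(X)$ from $-1$. So one of them is not an eigenvalue of $S(X)$, and by (2) the corresponding $R_k(X)$ is invertible. The sets $\{\det R_k\ne0\}$ form the required cover. ∎

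It remains to supply the dimension count.

**Lemma 3 (Quadratic codimension).** *The set $N$ is empty if $K>n$. Otherwise it has dimension at most $n^2-K(K+1)/2$.*

**Proof.** The first claim is clear. A matrix $A\in U(n)$ lies in $N$ exactly if $AL\subseteq i\mathbb R^n$ for some $K$-dimensional subspace $L\subseteq\mathbb R^n$. The pairs $(L,A)$ with this property form an iterated smooth fibre bundle, given by three successive choices:

- the subspace $L$, with $K(n-K)$ parameters;
- a real linear isometry $L\to i\mathbb R^n$, with $nK-K(K+1)/2$ parameters;
- a unitary map between the orthogonal complements of the complex spans of $L$ and of its image, with $(n-K)^2$ parameters.

These add up to $n^2-K(K+1)/2$, and $N$ is the image of this manifold under $(L,A)\mapsto A$. ∎

## 4 Two-Dimensional AntiSymmetry

We now take $d=2$ and write the particles as complex numbers $z_j$. We first treat the plane and then periodic boundary conditions.

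**A small model of configuration space.** Although $F_n$ has dimension $2n$, it contains a finite $S_n$-invariant geometric simplicial complex $Y_n$ of dimension $n-1$ as an $S_n$-equivariant deformation retract [BZ14, Thm.3.13]. This is the Salvetti complex of the braid arrangement. Let $\rho:F_n\to Y_n$ be the equivariant retraction.

**Theorem 4 (Representation of all continuous planar AS $\psi$).** *Let $K(K+1)/2\ge n$, for instance $K=\lceil\sqrt{2n}\rceil$. For every continuous AS function $\psi:(\mathbb R^2)^n\to\mathbb R$ there are continuous equivariant real matrices $\Phi_1,\dots,\Phi_K$ such that*
$$\psi(X)=\sum_{k=1}^K\det\Phi_k(X)\quad\text{for all }X\in(\mathbb R^2)^n.$$

**Proof.** The Vandermonde matrix $Z(X)=(z_j^{\,l-1})_{j,l=1}^n$ is equivariant and has determinant $\Delta(X)=\prod_{j<l}(z_l-z_j)$. So it is a smooth complex frame on $F_n$. Let $W$ be its polar part. Then $W\circ\rho$ is a unitary frame on $F_n$. Its image $W(Y_n)$ has dimension at most $n-1$, because $W$ is smooth on every simplex. Lemma 2 with $D=n-1$ covers $F_n$ by $K$ sets with real frames, and Lemma 1 gives the representation. ∎

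**Explicit frames.** The frames do not depend on $\psi$, which enters only through the scalar factors in Lemma 1. One may also omit $\rho$, taking $D=2n$ and $K=\lceil2\sqrt n\rceil$. Then (3) is an explicit formula in the Vandermonde matrix, and a Haar-random $G$ works with probability one. By (2), all $K$ values $\det R_k$ follow from $\det Q$ and the spectrum of the single matrix $S$.

**Periodic boundary conditions.** On a torus the Vandermonde matrix is not available. Three Frobenius–Stickelberger matrices of elliptic functions replace it.

**Theorem 5 (Periodic AS $\psi$).** *Let $\Lambda\subset\mathbb C$ be a lattice. Every continuous AS function $\psi:(\mathbb C/\Lambda)^n\to\mathbb R$ is a sum of $3\lceil2\sqrt n\rceil$ GSDs with continuous, real, periodic orbitals.*

**Proof.** Here $F_n$ refers to the torus. Let $\wp$ be the Weierstrass function, and put $f_1=1$ and $f_l=\wp^{(l-2)}$ for $2\le l\le n$. These functions have pole orders $0,2,\dots,n$ at the origin, so they are linearly independent.

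We claim that for $X\in F_n$ the matrix $(f_l(z_j-w))_{j,l}$ is defined and invertible whenever
$$w\not\equiv z_j\ \text{ for all }j,\qquad nw\not\equiv z_1+\dots+z_n\pmod\Lambda.\tag{4}$$
Indeed, a kernel vector would give a nonzero elliptic function with $n$ distinct zeros $z_j$ and only one pole, at $w$, of order at most $n$. The order must then be $n$, and there are no further zeros. The zeros and the poles of an elliptic function have the same sum modulo $\Lambda$, which contradicts (4).

By a partition of unity on $F_n/S_n$, choose a smooth symmetric function $\varepsilon>0$ on $F_n$ such that $2\varepsilon$ is less than all distances between particles, and $2n\varepsilon$ is less than the length of every nonzero period. Among the points $w=0,\varepsilon,2\varepsilon$, at most one violates the first condition in (4), and at most one violates the second.

Hence three invariant open sets with smooth complex frames cover $F_n$. Apply Lemma 2 with $D=2n$ to each polar part, and then Lemma 1. ∎

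## 5 Lower Bounds

This section constructs compact sets on which too few GSDs must have a common zero. Cohomology has coefficients in $\mathbb F_2$ throughout.

**The permutation bundle.** Let $T\subseteq F_n$ be invariant under a subgroup $H\le S_n$. Identifying $(X,v)$ with $(\pi X,P_\pi v)$ for $\pi\in H$ turns $T\times\mathbb R^n$ into a vector bundle $E$ over $T/H$. The columns of a continuous equivariant matrix are sections of $E$. So $E$ is trivial wherever the determinant is nonzero. Let $I(E)\subseteq H^*(T/H)$ be the ideal generated by the Stiefel–Whitney classes $w_i(E)$, $i\ge1$.

**Lemma 6 (Products force common zeros).** *Let $T$ be compact, with $\pi T\cap T=\emptyset$ for all odd $\pi$. Then some AS polynomial $\psi$ satisfies $\psi\ge1$ on $T$. If moreover $a_1\cdots a_K\ne0$ for some $a_k\in I(E)$, then any $K$ continuous GSDs have a common zero in $T$.*

**Proof.** The union of the even translates of $T$ and the union of its odd translates are disjoint compact sets. By Stone–Weierstrass, some polynomial $p$ is at least $1$ on the first and at most $-1$ on the second. Take $\psi(X)=\frac1{n!}\sum_\pi\sigma(\pi)p(\pi X)$.

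Suppose $K$ continuous GSDs have no common zero in $T$. Then $T/H$ is covered by open sets $B_1,\dots,B_K$ over which $E$ is trivial. Each $a_k$ restricts to zero on $B_k$, so it comes from $H^*(T/H,B_k)$. The product then comes from $H^*(T/H,\bigcup_kB_k)=0$, a contradiction. ∎

**A compensating pair.** Two extra particles can remove the odd symmetries of a test set. Regard the unit circle $S^1$ as a subset of $\mathbb R^2\subseteq\mathbb R^d$.

**Lemma 7 (Removing odd symmetries).** *Let $Y\subseteq F_{n-2}$ be compact and invariant under $H\le S_{n-2}$, with $\pi Y\cap Y=\emptyset$ for $\pi\notin H$. Let $V$ be its permutation bundle. Let $u:Y\to S^1$ be continuous, with $u(\pi X)=\sigma(\pi)u(X)$ for $\pi\in H$. Suppose that*
$$w_1(V)\,a_1\cdots a_K\neq0\quad\text{for some }a_k\in I(V).$$
*Then for all sufficiently distant $c\in\mathbb R^d$, the set $T=\{(X,c+u(X),c-u(X)):X\in Y\}$ satisfies both hypotheses of Lemma 6, with $E=V\oplus\det V\oplus\mathbb R$.*

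**Proof.** A permutation that sends a point of $T$ into $T$ preserves the distant pair. It acts on the other particles by some $\pi\in H$, and it swaps the pair exactly if $\pi$ is odd. These permutations are therefore even. They form a group $H'\cong H$ that preserves $T$. We have $T/H'\cong Y/H$, and the pair contributes $\det V\oplus\mathbb R$ to the permutation bundle.

Write $w_1=w_1(V)$. The map $Y/H\to\mathbb{RP}^1$ induced by $u$ classifies $\det V$, so $w_1^2=0$. By the Whitney formula, $w_i(E)\equiv w_i(V)$ modulo $w_1$. Thus each $a_k$ is congruent modulo $w_1$ to some $a_k'\in I(E)$, and
$$w_1a_1'\cdots a_K'=w_1a_1\cdots a_K\ne0.\qquad∎$$

**Braid cohomology.** We return to the plane. The quotient $F_r/S_r$ is a classifying space of the braid group on $r$ strands, and its cohomology is known.

**Theorem 8 (Fuks [Fuk70]).** *The ring $H^*(F_r/S_r)$ is generated by the Stiefel–Whitney classes of the permutation bundle. It is a quotient of the exterior algebra on classes $a_{m,k}$ of degree $2^k(2^m-1)$, where $m\ge1$ and $k\ge0$. The quotient map is an isomorphism in degrees at most $r/2$.*

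**Theorem 9 (The number of determinants is unbounded).** *Let $t\ge2$ and $n\ge t\,2^{t+2}$. There are an AS polynomial $\psi$ on $(\mathbb R^2)^n$ and a compact set $T$ such that every sum $f$ of fewer than $t(t+1)/2$ continuous GSDs has $\max_T|\psi-f|\ge1$. In particular, $K(n)\ge(\frac12-o(1))\log_2^2n$.*

**Proof.** Use Lemma 7 with $Y=Y_{n-2}$, $H=S_{n-2}$ and $u=\Delta/|\Delta|$. The space $Y/H$ is a deformation retract of $F_{n-2}/S_{n-2}$.

There are $t(t+1)/2$ generators $a_{m,k}$ with $m+k\le t$. Their product has degree
$$\sum_{s=1}^t\sum_{k=0}^{s-1}(2^s-2^k)\ \le\ t\,2^{t+1}-1\ \le\ \frac{n-2}2,$$
so it is nonzero by Theorem 8. All factors lie in $I(V)$. One of them is $a_{1,0}=w_1(V)$, the only nonzero class of degree one.

Lemmas 7 and 6 now give $T$ and $\psi$, with $\psi\ge1$ on $T$, such that any $t(t+1)/2-1$ continuous GSDs vanish together somewhere on $T$. Finally, the largest admissible $t$ is $\log_2n-\log_2\log_2n-O(1)$. ∎

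Because the determinants have a common zero, multiplying them by arbitrary symmetric factors does not help.

**A single determinant.** For $d=2$ we can answer the continuity question of [Hut20] completely.

**Theorem 10 (One determinant in the plane).** *$K(n)=1$ if and only if $n\le3$. For $n\ge4$, some AS polynomial is not a limit, uniformly on compacta, of single continuous GSDs.*

**Proof.** Let $n\le3$, and let $A_n$ be the alternating group. We claim that the permutation bundle over $F_n/A_n$ is trivial. For $n=2$ the group is trivial. For $n=3$, the classes $w_1$ and $w_2$ vanish on the three-fold cover $F_3$, and so they vanish by the transfer. The base has the homotopy type of the 2-complex $Y_3/A_3$. Over a 2-complex, a rank-three bundle with $w_1=w_2=0$ is trivial.

Thus there is a continuous $A_n$-equivariant map $F_n\to GL_n(\mathbb R)$. Given $\psi$, restrict this map to $\{\psi>0\}$ and extend it to $\{\psi<0\}$ by $S_n$-equivariance. This is a real frame on $\{\psi\ne0\}$, and Lemma 1 applies with $K=1$.

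For $n\ge4$, let $T$ consist of the configurations
$$(3u+v,\ 3u-v,\ -3u+v,\ -3u-v,\ 5,\ 6,\dots,n),\qquad u,v\in\mathbb C,\quad|u|=|v|=1 .$$
The first four points have modulus at most 4. They form two pairs at distance 2, and their other mutual distances are at least 4. So the unordered configuration determines $\pm u$ and $\pm v$. Hence the permutations that send a point of $T$ into $T$ form the Klein four-group $H\le A_4$, which acts by changing the signs of $u$ and $v$.

We have $T/H=\mathbb{RP}^1\times\mathbb{RP}^1$, with cohomology $\mathbb F_2[a,b]/(a^2,b^2)$. The group $H$ acts on the first four coordinates by its regular representation. Therefore $w(E)=(1+a)(1+b)(1+a+b)$, and $w_2(E)=ab\ne0$. Apply Lemma 6 with $K=1$. ∎

## 6 $d$-Dimensional AntiSymmetry

Lemma 2 does not use the dimension of the particles. It therefore bounds the cost of replacing complex orbitals by real ones for every $d$. We also show that, as a bound valid for all $d$ and $n$, this is optimal up to a constant factor.

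**Theorem 11 (Real versus complex orbitals).** *Let $\psi:(\mathbb R^d)^n\to\mathbb R$ be continuous and AS. Suppose that some continuous complex GSD is nonzero wherever $\psi$ is, as happens when $\psi$ itself is such a GSD. Then $\psi$ is a sum of $\lceil\sqrt{2dn}\rceil$ continuous real GSDs.*

*For $d=2m$ and $n=2m+2$ with $m\ge2$, some such $\psi$ requires at least $m=(\frac12-o(1))\sqrt{dn}$ of them.*

**Proof.** The hypothesis gives a complex frame $Z$ on $\Omega=\{\psi\ne0\}$. Choose a smooth $Z'$ on $\Omega$ such that, at each point, the operator norm $\|Z'-Z\|$ is less than the least singular value of $Z$. The average $\frac1{n!}\sum_\pi P_\pi^{-1}Z'(\pi X)$ obeys the same bound, so it is a smooth complex frame. Apply Lemma 2 with $D=dn$ to its polar part, and then Lemma 1.

For the second claim, identify $\mathbb R^d$ with $\mathbb C^m$, and fix centres $c_1,\dots,c_m$ at mutual distances greater than 2. To $A\in U(m)$ with columns $v_b$, assign the $m$ pairs $(c_b+v_b,c_b-v_b)$. These configurations form a set $Y\subseteq F_{n-2}$. The permutations that send a point of $Y$ into $Y$ are the swaps within pairs, which form the group $H=\{\pm1\}^m$. Take $u=\det A$.

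The permutation bundle is $V=L_1\oplus\dots\oplus L_m\oplus\mathbb R^m$, where $L_b=\mathbb Rv_b$. The space $Y/H$ is the real flag bundle of the tautological bundle over $U(m)/O(m)$. The ring $H^*(U(m)/O(m))$ is the exterior algebra on the classes $w_1,\dots,w_m$ of that bundle [Bor53]. Pullback to a flag bundle is injective, so $w_1(V)\cdots w_m(V)\ne0$.

Lemmas 7 and 6 give a set $T$ on which any $m-1$ continuous real GSDs have a common zero, and an AS polynomial $\psi_0$ with $\psi_0\ge1$ on $T$.

On the other hand, $\bigoplus_b\mathbb Cv_b=\mathbb C^m$. So the complexifications of $V$, $\det V$ and $E$ are trivial, which gives a complex frame on the compact set $S_nT$. Extend its entries continuously to all configurations and average as above. This yields a continuous equivariant complex matrix $Z$ that is invertible on $T$. The function $\psi=|\det Z|^2\psi_0$ satisfies the hypothesis and has no zero on $T$. It is therefore not a sum of $m-1$ continuous real GSDs. ∎

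## 7 AntiSymmetric Networks

We finally pass from exact representation to approximation by networks.

**FermiNet with $K$ determinants.** By this we mean an EMLP with $Kn$ real outputs per particle, arranged into $K$ matrices whose determinants are added. The case $K=1$ is the FermiNet of [Hut20]. For any continuous non-polynomial activation, two-hidden-layer EMLPs approximate every continuous equivariant map uniformly on compacta [Hut20, Thm.13].

**Theorem 12 (Uniform universality of the planar FermiNet).** *Let $d=2$, and let the activation be continuous and non-polynomial. FermiNets with two hidden layers and $\lceil\sqrt{2n}\rceil$ determinants approximate every continuous AS function uniformly on compacta. Whatever the width and depth, this fails for one determinant if $n\ge4$, and for fewer than $t(t+1)/2$ determinants if $t\ge2$ and $n\ge t\,2^{t+2}$.*

**Proof.** The matrices of Theorem 4 together form one continuous equivariant map. Approximate it by EMLPs on the given compact set. The determinant is uniformly continuous on bounded sets, so the sums of determinants converge uniformly to $\psi$. Conversely, every FermiNet is a sum of continuous GSDs, so Theorems 9 and 10 apply. ∎

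## 8 Discussion

**Summary.** In the plane, continuous real orbitals and uniform approximation cost at most $\lceil\sqrt{2n}\rceil$ determinants, compared with $2n+1$ from sorting. Each of $K$ independent sorting directions fails on a hypersurface, so all fail together in codimension $K$. Our $K$ determinants come from nearby phases of one unitary matrix, and the set that has to be avoided has codimension $K(K+1)/2$. Some growth with $n$ is unavoidable.

**Open problems.** The order of $K(n)$ between $\log^2n$ and $\sqrt n$ is unknown. Theorem 11 shows that Lemma 2 is optimal up to a constant factor, so a smaller exponent must use more about planar configurations than their dimension. It is also open whether $O(\sqrt n)$ determinants suffice for all continuous targets in three dimensions.

## A List of Notation

| Symbol | Explanation |
|---|---|
| AS, GSD | anti-symmetric, generalized Slater determinant |
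| $n,\ d$ | number and dimension of the particles |
| $\sigma(\pi),\ P_\pi$ | sign and matrix of the permutation $\pi$ |
| $K(n)$ | least universal number of continuous real GSDs in the plane |
| $F_n$ | configurations of $n$ distinct particles |
| $Y_n$ | $(n-1)$-dimensional equivariant retract of planar $F_n$ |
| $\Delta$ | complex Vandermonde determinant |
| $W,\ Q$ | unitary frames |
| $S=Q^\top Q$ | permutation-invariant unitary matrix |
| $R_k$ | real part of $Q$ after rotation by the phase $\theta_k$ |
| $E,\ V$ | permutation bundles |
| $w_i,\ I(E)$ | Stiefel–Whitney classes and the ideal they generate |
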